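Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of the Asymptotic Normality of a Kernel Conditional Quantile Estimator for Random Fields

For a strictly stationary, polynomially α-mixing field $(X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times\mathbb R$, $\mathbf i\in\mathbb Z^N$, a theorem of Ould Abdi, Dabo-Niang, Diop, and Ould Abdi states that the double kernel estimator of a conditional quantile is asymptotically normal under regularity, local dependence, and bandwidth conditions. We give a short self-contained proof that needs only part of their hypotheses and covers both of their mixing conditions. It uses no blocks, coupling, exponential inequality, or preliminary consistency result.

## 1. Introduction

This paper concerns the limit law of kernel conditional quantile estimators computed from dependent data on a lattice. Our purpose is to prove Theorem 4.1 of Ould Abdi et al. [1] by elementary means.

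The proof in [1] expands the estimating equation, so it must control a density estimator at a random point. It involves twelve lemmas, two block decompositions, a coupling, and Bernstein's inequality, and it refers to Tran [2] for the last steps of the central limit theorem. Dabo-Niang and Thiam [3] treat a single bandwidth by the same expansion, together with uniform convergence of the conditional density estimator. Hallin et al. [4] handle a local linear estimator through a Bahadur representation.

Central limit theorems for mixing fields were obtained without blocks by Bolthausen [5] and Takahata [6], using Stein's method, and by Dedecker [7], using Lindeberg's method. El Machkouri [8] adapted Dedecker's argument to kernel density estimators. His hypothesis concerns the mixing coefficient between one site and an infinite set of sites. The second mixing condition of [1], recalled in (3.6) below, gives no bound on that coefficient.

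Our proof combines three known devices.

1. Monotonicity reduces the quantile problem to the sign of one sum. This is the textbook argument for sample quantiles (Serfling [9, Section 2.3.3]); see Cai [10] for conditional quantiles of time series.
2. The characteristic function of that sum is telescoped one site at a time, as in the dependent Lindeberg lemma of Bardet et al. [11], who apply it to kernel density estimators for time series.
3. Each resulting covariance is estimated with two nested neighborhoods, in the manner of Stein [12] and Tikhomirov [13].

What we add is the observation that, under the bandwidth conditions of [1], a single Taylor expansion with a deterministic remainder bound completes the third step. The sum then has the same limit as a sum of independent copies of its terms. Its variance never has to be computed, and the two mixing conditions are treated together.

Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 states the theorem and derives it from three lemmas, which are proved in the Appendix.

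## 2. Kernel Conditional Quantile Estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field whose terms are distributed as $(X,Y)\in\mathbb R^d\times\mathbb R$. It is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$. We write $n=n_1\cdots n_N$ for the sample size, denoted by $\widehat{\mathbf n}$ in [1]. Limits are taken along a sequence of rectangles with $n\to\infty$, and the positive bandwidths $h_1,h_2$ tend to $0$ along this sequence.

Let $f_X$ and $f_{X,Y}$ be the densities of $X$ and $(X,Y)$, and let $F^u$ be the conditional distribution function of $Y$ given $X=u$. Fix $x\in\mathbb R^d$ and $\alpha\in(0,1)$. The conditional quantile $q=q_\alpha(x)$ solves $F^x(q)=\alpha$.

Given a probability density $K_1$ on $\mathbb R^d$ and a continuous distribution function $K_2$ on $\mathbb R$, put $K_{\mathbf i}=K_1((x-X_{\mathbf i})/h_1)$, $H_{\mathbf i}(y)=K_2((y-Y_{\mathbf i})/h_2)$, and

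$$
\widehat f(x)=\frac1{nh_1^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf i},\qquad
g_{\mathbf n}(x,y)=\frac1{nh_1^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf i}H_{\mathbf i}(y).
\tag{2.1}
$$

When $\widehat f(x)>0$, the function $\widehat F^x=g_{\mathbf n}(x,\cdot)/\widehat f(x)$ is a continuous distribution function. The estimator $\widehat q=\widehat q_\alpha(x)$ is any measurable solution of

$$
\widehat F^x(\widehat q)=\alpha. \tag{2.2}
$$

Uniqueness is not required. When $\widehat f(x)=0$, we set $\widehat F^x=0$ and let $\widehat q$ be arbitrary.

## 3. Assumptions

We keep the labels of [1], and a prime marks a condition that has been weakened. The letter $C$ denotes constants that depend neither on $\mathbf n$ nor on the sites.

### 3.1. General Assumptions

**(H₁)** The densities $f_X$ and $f_{X,Y}$ are continuous, $f_X(x)>0$, and $f^x(q)>0$, where $f^x=f_{X,Y}(x,\cdot)/f_X(x)$.

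**(H₂)** There are $b_1,b_2>0$ such that, for $x_1,x_2$ in a neighborhood of $x$ and all real $y_1,y_2$,

$$
|F^{x_1}(y_1)-F^{x_2}(y_2)|\le C\big(\|x_1-x_2\|^{b_1}+|y_1-y_2|^{b_2}\big). \tag{3.1}
$$

**(H₄′)** The density $K_1$ satisfies

$$
0\le K_1(z)\le C\,\mathbb 1\{\|z\|\le1\}. \tag{3.2}
$$

**(H₅′)** $K_2$ has a density $K$ with $\int|z|^{b_2}K(z)\,dz<\infty$.

**(H₆)** $\theta>2N$ and $n(h_1^dh_2)^{\theta/(\theta-2N)}(\log n)^{-1}\to\infty$.

**(H₇)** $\delta:=\theta-N(1+2\widetilde\beta)>0$ and

$$
n(h_1^dh_2)^{(\theta+N)/\delta}(\log n)^{(N-\theta)/\delta}\to\infty. \tag{3.3}
$$

**(H₈)** $nh_1^{d+2b_1}\to0$ and $nh_1^dh_2^{2b_2}\to0$.

The exponents $\theta$ and $\widetilde\beta\ge1$ come from Section 3.2.1. Each of H₆ and H₇ implies $\theta>2N$.

Under H₁ and H₂, $F^x$ is continuously differentiable with derivative $f^x$. Indeed, the identity $f_X(u)(F^u(y')-F^u(y))=\int_y^{y'}f_{X,Y}(u,z)\,dz$ holds for almost every $u$, and both sides are continuous at $u=x$.

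### 3.2. Dependency Conditions

#### 3.2.1. Mixing Condition

Let $\mathcal B(A)$ be the σ-field generated by $Z_{\mathbf i}$, $\mathbf i\in A$. For all finite sets of sites $A,A'$, we assume

$$
\sup_{B\in\mathcal B(A),\,B'\in\mathcal B(A')}|P(B\cap B')-P(B)P(B')|\le\psi(|A|,|A'|)\,\varphi(\operatorname{dist}(A,A')). \tag{3.4}
$$

The distance is Euclidean. The function $\psi$ is positive, symmetric, and nondecreasing in each variable, and it satisfies one of

$$
\psi(k,l)\le C\min(k,l), \tag{3.5}
$$

$$
\psi(k,l)\le C(k+l+1)^{\widetilde\beta}\quad\text{for some }\widetilde\beta\ge1. \tag{3.6}
$$

The function $\varphi$ decreases at a polynomial rate:

$$
\varphi(r)\le Cr^{-\theta},\qquad r>0. \tag{3.7}
$$

#### 3.2.2. Local Dependence Condition

For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density such that

$$
|f_{(X_{\mathbf i},X_{\mathbf j})}(u,u')-f_X(u)f_X(u')|\le C\quad\text{for all }u,u'. \tag{3.8}
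$$

## 4. Consistency Results

Set

$$
V(x)=\alpha(1-\alpha)f_X(x)\int K_1^2,\qquad
C_{\mathbf n}(x)=\frac{E[\alpha\widehat f(x)-g_{\mathbf n}(x,q)]}{f_{X,Y}(x,q)}.
$$

**Theorem 4.1.** *Assume H₁, H₂, H₄′, H₅′, H₈, (3.4), (3.7), and (3.8). Assume also either (3.5) and H₆, or (3.6) and H₇. Then*

$$
\left(\frac{f_{X,Y}(x,q_\alpha(x))^2\,nh_1^d}{V(x)}\right)^{1/2}\big(\widehat q_\alpha(x)-q_\alpha(x)-C_{\mathbf n}(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{4.1}
$$

*The same holds with $C_{\mathbf n}(x)$ deleted.*

This contains Theorem 4.1 of [1]. Conditions H₃, H₉, and (3.9) of that paper are not needed. Nor are the lower bound on $K_1$, the strict monotonicity of $K_2$, or the symmetry, Lipschitz continuity, and compact support of $K$.

From now on, write

$$
v=h_1^d,\qquad \varepsilon=(nv)^{-1/2},\qquad m=(nvh_2)^{1/(2N)},\qquad \lambda=f_{X,Y}(x,q)>0,
$$

so that $n\varepsilon^2v=1$. For $s\in\mathbb R$, define

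$$
\xi_{\mathbf i}(s)=\varepsilon K_{\mathbf i}\big(H_{\mathbf i}(q+s\varepsilon)-\alpha\big),\qquad S(s)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\xi_{\mathbf i}(s). \tag{4.2}
$$

The imaginary unit is denoted by $\iota$. Of the three lemmas below, the first rewrites the bandwidth conditions, the second concerns a single observation, and the third deals with the dependence.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1,*

$$
m\to\infty,\qquad \varepsilon m^{2N}\to0,\qquad n\varepsilon\,\psi(2,n)\,m^{-\theta}\to0. \tag{4.3}
$$

*In particular, $\varepsilon\to0$.*

**Lemma 4.3.** *Assume H₁, H₂, H₄′, H₅′, H₈, and $\varepsilon\to0$. For each $s\in\mathbb R$,*

$$
nE\xi_{\mathbf 0}(s)\to s\lambda,\qquad nE\xi_{\mathbf 0}(s)^2\to V(x). \tag{4.4}
$$

**Lemma 4.4.** *Under the assumptions of Theorem 4.1, for all $s,t\in\mathbb R$,*

$$
Ee^{\iota tS(s)}-\big(Ee^{\iota t\xi_{\mathbf 0}(s)}\big)^n\to0. \tag{4.5}
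$$

*Proof of Theorem 4.1.* Fix $s$. Since $|\xi_{\mathbf 0}(s)|\le C\varepsilon\to0$, Lemma 4.3 gives $nE|\xi_{\mathbf 0}(s)|^3\to0$. Hence, by Taylor's formula,

$$
Ee^{\iota t\xi_{\mathbf 0}(s)}=1+\frac{\iota ts\lambda-t^2V(x)/2+o(1)}{n}.
$$

Lemma 4.4 and Lévy's continuity theorem now show that $S(s)\xrightarrow{\mathcal D}\mathcal N(s\lambda,V(x))$.

We have $S(s)=\varepsilon\big(\sum K_{\mathbf i}\big)\big(\widehat F^x(q+s\varepsilon)-\alpha\big)$, and $\widehat F^x$ is nondecreasing. Therefore (2.2) gives

$$
\{S(s)>0\}\subset\{\widehat q\le q+s\varepsilon\}\subset\{S(s)\ge0\}. \tag{4.6}
$$

These inclusions also hold on the event $\sum K_{\mathbf i}=0$, where $S(s)=0$. As $V(x)>0$, the probabilities of both outer events tend to $\Phi(s\lambda/\sqrt{V(x)})$, where $\Phi$ is the standard normal distribution function. Since $s$ is arbitrary,

$$
\frac{\lambda(\widehat q-q)}{\varepsilon\sqrt{V(x)}}\xrightarrow{\mathcal D}\mathcal N(0,1).
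$$

Finally, $C_{\mathbf n}(x)=-\varepsilon\, nE\xi_{\mathbf 0}(0)/\lambda=o(\varepsilon)$ by Lemma 4.3 with $s=0$. This proves (4.1). □

*Remark 4.5.* The inclusions (4.6) also avoid a difficulty in [1]. Formulas (A.39) and (A.40) there require the intermediate point $q^*$ of the expansion to satisfy $q^*-q=o_P(h_2^2)$, which does not follow from consistency alone.

*Remark 4.6.* Under (3.5), Theorem 4.1 remains true when H₆ is weakened to $\theta>2N$ and $nh_1^d\to\infty$. These conditions match those obtained for densities in [8] in the case of polynomial mixing. The few extra lines needed are given at the end of the Appendix.

## Appendix

*Proof of Lemma 4.2.* Since $F^x$ has a positive derivative at $q$, (3.1) forces $b_2\le1$. Once $h_2\le1$, H₈ therefore gives

$$
\varepsilon m^{2N}=(nv)^{1/2}h_2\le(nv)^{1/2}h_2^{b_2}\to0.
$$

Also $\varepsilon m^N=h_2^{1/2}\le1$. The logarithms in H₆ and H₇ carry negative exponents and can be dropped. Thus

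$$
\begin{aligned}
nm^{-\theta}&=\big[n(vh_2)^{\theta/(\theta-2N)}\big]^{-(\theta-2N)/(2N)}\to0&&\text{under H}_6,\\
n^{1+\widetilde\beta}m^{-N-\theta}&=\big[n(vh_2)^{(\theta+N)/\delta}\big]^{-\delta/(2N)}\to0&&\text{under H}_7.
\end{aligned}
\tag{A.1}
$$

Either line implies $m\to\infty$. The last limit in (4.3) follows because $\varepsilon\psi(2,n)\le C$ under (3.5), while $\varepsilon\psi(2,n)\le Cn^{\widetilde\beta}m^{-N}$ under (3.6). □

*Proof of Lemma 4.3.* Let $y=q+s\varepsilon$ and $\ell\in\{1,2\}$. The power $K_2^\ell$ is a distribution function with density at most $2K$. By Fubini's theorem, H₂, and H₅′, uniformly for $\|u-x\|\le h_1$,

$$
E[H_{\mathbf 0}(y)^\ell\mid X_{\mathbf 0}=u]=\int F^u(y-h_2z)\,dK_2^\ell(z)=F^x(y)+O\big(h_1^{b_1}+h_2^{b_2}\big). \tag{A.2}
$$

The error is $o(\varepsilon)$ by H₈, and $F^x(y)=\alpha+s\varepsilon f^x(q)+o(\varepsilon)$. So, with the same uniformity,

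$$
\begin{aligned}
E[H_{\mathbf 0}(y)-\alpha\mid X_{\mathbf 0}=u]&=\varepsilon\big(sf^x(q)+o(1)\big),\\
E[(H_{\mathbf 0}(y)-\alpha)^2\mid X_{\mathbf 0}=u]&=\alpha(1-\alpha)+o(1).
\end{aligned}
$$

The weight $K_{\mathbf 0}$ is nonnegative and vanishes unless $\|X_{\mathbf 0}-x\|\le h_1$. Since $n\varepsilon^2=1/v$, it follows that

$$
nE\xi_{\mathbf 0}(s)=\big(sf^x(q)+o(1)\big)\frac{EK_{\mathbf 0}}v,\qquad
nE\xi_{\mathbf 0}(s)^2=\big(\alpha(1-\alpha)+o(1)\big)\frac{EK_{\mathbf 0}^2}v.
$$

By H₁ and H₄′, $v^{-1}EK_{\mathbf 0}^\ell=\int K_1^\ell(z)f_X(x-h_1z)\,dz\to f_X(x)\int K_1^\ell$. This gives (4.4). □

For the last lemma we use the classical covariance inequality of Ibragimov [14]. Let $U$ and $U'$ be bounded complex variables, measurable with respect to $\mathcal B(A)$ and $\mathcal B(A')$, and write $\operatorname{Cov}(U,U')=EUU'-EU\,EU'$. Under (3.4) and (3.7),

$$
|\operatorname{Cov}(U,U')|\le C\|U\|_\infty\|U'\|_\infty\,\psi(|A|,|A'|)\operatorname{dist}(A,A')^{-\theta}. \tag{A.3}
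$$

Indeed, for real variables bounded by $1$, the covariance is the integral of $\operatorname{Cov}(\mathbb 1\{U>a\},\mathbb 1\{U'>a'\})$ over $(a,a')\in[-1,1]^2$. The general case follows by scaling and taking real and imaginary parts.

*Proof of Lemma 4.4.* Fix $s,t$ and put $\eta_{\mathbf j}=t\xi_{\mathbf j}(s)$ and $\chi=Ee^{\iota\eta_{\mathbf 0}}$. Constants may depend on $t$, and $n$ is taken large. By H₄′, $|\eta_{\mathbf j}|\le C\varepsilon\mathbb 1\{\|X_{\mathbf j}-x\|\le h_1\}$. By H₁ and (3.8), the densities of $X_{\mathbf j}$ and $(X_{\mathbf i},X_{\mathbf j})$ are uniformly bounded near $x$ and $(x,x)$. Hence

$$
|\eta_{\mathbf j}|\le C\varepsilon,\qquad E|\eta_{\mathbf j}|\le C\varepsilon v,\qquad E|\eta_{\mathbf i}\eta_{\mathbf j}|\le C\varepsilon^2v^2\quad(\mathbf i\ne\mathbf j). \tag{A.4}
$$

List the sites of $\mathcal I_{\mathbf n}$ in any order $\mathbf i_1,\dots,\mathbf i_n$. Let $\phi_k=E\exp(\iota(\eta_{\mathbf i_1}+\dots+\eta_{\mathbf i_k}))$, with $\phi_0=1$. Since $|\chi|\le1$,

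$$
|\phi_n-\chi^n|\le\sum_{k=1}^n|\phi_k-\chi\phi_{k-1}|.
$$

Fix $k$, and write $\mathbf i=\mathbf i_k$, $w=e^{\iota\eta_{\mathbf i}}-\chi$, and $T=\eta_{\mathbf i_1}+\dots+\eta_{\mathbf i_{k-1}}$. Then $\phi_k-\chi\phi_{k-1}=E[we^{\iota T}]$. It suffices to prove that

$$
n\,|E[we^{\iota T}]|\to0\quad\text{uniformly in }k. \tag{A.5}
$$

Note that $Ew=0$ and $|w|\le|\eta_{\mathbf i}|+E|\eta_{\mathbf i}|$. By (A.4), we get $|w|\le C\varepsilon$, $E|w|\le C\varepsilon v$, and $E|w\eta_{\mathbf j}|\le C\varepsilon^2v^2$ for $\mathbf j\ne\mathbf i$. Combining the last bound with (A.3) for two single sites gives $|E[w\eta_{\mathbf j}]|\le C\varepsilon^2\min(v^2,\|\mathbf j-\mathbf i\|^{-\theta})$. Consequently,

$$
n\sum_{\mathbf j\ne\mathbf i}|E[w\eta_{\mathbf j}]|\le C\sum_{\mathbf l\in\mathbb Z^N\setminus\{\mathbf 0\}}\min\big(v,\,v^{-1}\|\mathbf l\|^{-\theta}\big)\to0. \tag{A.6}
$$

The limit holds by dominated convergence. Each minimum tends to $0$ and is at most the geometric mean $\|\mathbf l\|^{-\theta/2}$, which is summable because $\theta>2N$.

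Now split $T=T_1+T_2+T_3$ according to whether the distance of the site from $\mathbf i$ lies in $(0,m]$, $(m,2m]$, or $(2m,\infty)$. (Up to a logarithm, $m$ is the block side used in [1, (A.61)].) The first two sums have at most $Cm^N$ terms, so $|T_1|+|T_2|\le C\varepsilon m^N$. Write

$$
e^{\iota T}=e^{\iota(T_2+T_3)}+\iota T_1e^{\iota T_3}+R, \tag{A.7}
$$

where

$$
|R|=\big|(e^{\iota T_1}-1-\iota T_1)e^{\iota T_2}+\iota T_1(e^{\iota T_2}-1)\big|\le\tfrac12T_1^2+|T_1T_2|\le C\varepsilon^2m^{2N}.
$$

We multiply (A.7) by $nw$, take expectations, and estimate the three terms. Covariances involving an empty sum vanish.

(i) The sites of $T_2+T_3$ are farther than $m$ from $\mathbf i$. By (A.3) and Lemma 4.2,

$$
n\,|E[we^{\iota(T_2+T_3)}]|\le Cn\varepsilon\,\psi(1,n)\,m^{-\theta}\to0.
$$

(ii) For each site $\mathbf j$ of $T_1$,

$$
E[w\eta_{\mathbf j}e^{\iota T_3}]=E[w\eta_{\mathbf j}]\,Ee^{\iota T_3}+\operatorname{Cov}(w\eta_{\mathbf j},e^{\iota T_3}),
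$$

and the sites of $T_3$ are farther than $m$ from $\{\mathbf i,\mathbf j\}$. Summing over $\mathbf j$ and using (A.3), (A.6), and Lemma 4.2, we obtain

$$
n\,|E[wT_1e^{\iota T_3}]|\le n\sum_{\mathbf j\ne\mathbf i}|E[w\eta_{\mathbf j}]|+C(\varepsilon m^N)\,n\varepsilon\,\psi(2,n)\,m^{-\theta}\to0.
$$

(iii) By Lemma 4.2 and $n\varepsilon^2v=1$,

$$
nE|wR|\le Cn\cdot\varepsilon v\cdot\varepsilon^2m^{2N}=C\varepsilon m^{2N}\to0.
$$

All three limits are uniform in $k$, which proves (A.5). □

The proof of Theorem 4.1 is now complete.

*Proof of Remark 4.6.* Here $\varepsilon\to0$ by assumption, and Lemma 4.2 was otherwise used only to obtain (A.5). Following [7, 8], relabel the sites of $T$ as $\mathbf j_1,\dots,\mathbf j_{k-1}$ in order of nonincreasing distance from $\mathbf i$. Then

$$
e^{\iota T}=1+\sum_{l=1}^{k-1}D_l,\qquad D_l=(e^{\iota\eta_{\mathbf j_l}}-1)\exp\big(\iota(\eta_{\mathbf j_1}+\dots+\eta_{\mathbf j_{l-1}})\big).
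$$

We have $|D_l|\le|\eta_{\mathbf j_l}|$, and $D_l$ involves only sites at distance at least $\|\mathbf j_l-\mathbf i\|$ from $\mathbf i$. Under (3.5), $\psi(1,n)\le C$, so (A.3) and (A.4) give $|E[wD_l]|\le C\varepsilon^2\min(v^2,\|\mathbf j_l-\mathbf i\|^{-\theta})$. Since $Ew=0$, summing as in (A.6) gives (A.5). □
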